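# ONE PREDICTED NUMBER SUFFICES FOR ONLINE CLASS CONSTRAINT SCHEDULING ON RELATED MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online makespan minimization on $m$ machines of different speeds, where every job has a class and a machine may host at most $k$ classes. For identical machines, Guyot and Lassota [ICLR'25] obtain a constant competitive ratio from the exact number of classes and a prediction of every class size. They ask whether extra class slots can replace the knowledge of the number of classes, and whether related or unrelated machines can be handled.

We answer both questions. For every fixed $\beta>4$, a deterministic algorithm with $\lceil\beta k\rceil$ slots is $O(\log\log m)$-competitive on related machines, given only a prediction of the optimal makespan. The factor 4 is a sharp threshold: below it, the deterministic ratio is unbounded. We also determine the value of every further prediction. With $B$ additional bits, the optimal ratio is $\Theta\big(\log(2+\frac{\log m}{B+1})\big)$ for all $k\le\sqrt m$. Thus $\Theta(\log m)$ bits are necessary and sufficient for a constant ratio. The lower bound holds even for randomized algorithms that know all class sizes.

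## 1 INTRODUCTION

In class constraint scheduling, jobs arrive one at a time, and each must be placed irrevocably on one of $m$ machines. Job $j$ has a size $p_j>0$ and a class $c_j$, which may stand for a data set that the job needs. We consider *related* machines with speeds $s_1\ge\dots\ge s_m>0$. The offline problem is

$$\text{minimize}\quad\max_{i\in[m]}\ \sum_{j\text{ on }i}\frac{p_j}{s_i}\qquad\text{s.t.}\quad|\{c_j\mid j\text{ on }i\}|\le k\quad\forall i\in[m].$$

Each class on a machine occupies one of its $k$ *slots*. We consider only feasible instances and denote the optimum by $OPT$.

Without predictions, the competitive ratio is $m$ already on identical machines (Epstein et al., 2022). Guyot & Lassota (2025) therefore looked for the least information that helps. For identical machines they reach ratio $2+\epsilon$ from the total size of each class, that is, from up to $mk$ numbers. They also need the exact number of classes. They leave open whether a relaxed slot limit removes this need, and what happens on non-identical machines.

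Speeds create a new difficulty. Slots on fast machines are scarce, and a class does not reveal in advance whether it will need one. We show that class sizes do not resolve this difficulty, and we identify the information that does.

### PREDICTION MODELS

A *makespan prediction* is a single number $T$, which is correct if $T=OPT$. The algorithm may also receive a string of $B$ *additional bits* before the first job. The designer chooses the meaning of these bits, so lower bounds cover every prediction of that length. In lower bounds we often grant *class size predictions* as well: the set of classes and the exact total size of each.

Algorithms may use more than $k$ slots per machine, while $OPT$ always uses $k$. Until Section 5, all ratios refer to correct predictions. Logarithms are binary, and $m\ge4$.

### OUR CONTRIBUTION

For every fixed $\beta>4$ and every $k$, we give deterministic polynomial-time algorithms that use $\lceil\beta k\rceil$ slots and do not know the number of classes. Their ratio is

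- $O(\log\log m)$ with a makespan prediction alone (Theorem 9), and
- $O\big(\log(2+\frac{\log m}{B+1})\big)$ with $B$ additional bits (Theorem 14).

The second bound is optimal for all $B\ge0$ and $k\le\sqrt m$, even with randomization and class size predictions (Theorem 15). The remaining assumptions are needed as well. For deterministic algorithms without additional bits, we show:

- With $\beta<4$ the ratio is unbounded. Class size predictions leave it polynomial in $m$ for fixed $k$ (Theorem 2).
- Even $2^{(\log m)^{0.99}}$ slots per machine do not improve on $\log\log m$ (Theorem 10).
- Class sizes cannot replace the makespan prediction (Theorem 18).
- On unrelated machines, a makespan prediction yields a bounded ratio only with $\Omega(mk)$ slots per machine (Proposition 3).

Wrong bits never cost more than ratio $O(\log\log m)$, and the guarantees degrade gradually with the error in $T$ (Theorem 17).

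### FURTHER RELATED WORK

Offline approximation schemes for identical machines are due to Jansen et al. (2020). Without classes, related machines admit a constant competitive ratio, and $OPT$ can be guessed by doubling (Aspnes et al., 1997). Im et al. (2018) treat other norms and vector jobs, using geometric groups of machines as we do. Azar et al. (2013) study unrelated machines with startup costs and a given target makespan. They lose $O(\log m)$ in makespan and $O(\log m\log(mn))$ in cost for $n$ jobs. Machine weights as predictions were introduced by Lattanzi et al. (2020), and scheduling with advice bits was studied by Renault et al. (2015). We know of no earlier nontrivial online guarantee for class constraints on related machines.

We build on several known ideas. Our gates combine rent-or-buy counters with exponential prices in the style of Aspnes et al. (1997). Our third step is the parent–child rule of Guyot & Lassota (2025), applied to different objects; forest rounding goes back to Lenstra et al. (1990). Our notion of density is the Carleson packing condition from harmonic analysis. Theorem 2 ends in the recurrence of online bidding (Chrobak et al., 2008), and Theorem 10 adapts the halving adversary of Azar et al. (1995).

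### STRUCTURE OF THIS DOCUMENT

Section 2 shows that extra slots are unavoidable. Section 3 treats makespan predictions, and Section 4 adds further bits. Section 5 deals with errors, and Section 6 lists open questions.

## 2 FOUR TIMES AS MANY SLOTS ARE ESSENTIAL

We start with a tool that makes class sizes and the makespan uninformative.

**Lemma 1.** *Consider a finite family of instances on the same $m_0$ machines, with classes from a set $\mathcal C$ and job sizes at least $p$, where $p\le s_1$. Let $P_c$ be the largest total size of class $c$ in the family, let $R\ge1$, and let*

$$m\ge m_0+|\mathcal C|+1+\frac Rp\Big(s_1+\sum_{c\in\mathcal C}P_c\Big).$$

*We can add $m-m_0$ machines and append jobs to each instance $I$, obtaining $I'$, such that:*

1. *all instances $I'$ have the same classes and class sizes;*
2. *every original job takes time at least $R$ on a new machine;*
3. *$OPT(I')\le\max\{1,OPT(I)\}$, with equality if $OPT(I)\le1$.*

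*Proof.* The new machines have speed $p/R$. Add a class $0$ with $P_0=s_1$, and reserve $W_c=\lceil RP_c/p\rceil$ new machines for each class $c$. Complete each $c\in\mathcal C$ to size $P_c$ with $W_c$ equal jobs. Class $0$ receives one job of size $x\in[0,s_1]$ and $W_0$ equal jobs of total size $s_1-x$. Jobs of size zero do not affect the optimum and are omitted.

For $x=0$, the appended jobs fit on their reserved machines within time 1. For $x=s_1$, the optimum is at least 1. The optimum is continuous in $x$, so some $x$ gives the third property. $\square$

**Theorem 2.** *For every $\beta<4$ there are $m_0$ and $c>0$ such that the following holds for all $k$ and all $m\ge m_0$. No deterministic algorithm with at most $\beta k$ slots and a correct makespan prediction has a finite competitive ratio. If it also receives class size predictions, its ratio is at least $m^c/(2k)$.*

*Proof.* Fix $R\ge1$, and let machine $x$ have speed $s_x=(2kR)^{-x}$. Initially $mk$ classes are active. In rounds $x=m,m-1,\dots,1$, every active class receives a job of size $s_x/(2k)$. The *position* of a class is the smallest index of a machine hosting it. After round $x$, the adversary retires the $k$ active classes of smallest position. Let $y(x)$ be the largest position among them.

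Placing the classes retired in round $x$ on machine $x$ shows $OPT\le1$. All outcomes have the same jobs up to renaming classes, so they have the same optimum. Suppose the algorithm has makespan below $R$. Then round $x$ uses only machines $1,\dots,x$, so $y(x)\le x$.

Choose an integer $u_0\ge2$ with $\beta'=\beta/(1-1/u_0)<4$, and let $m\ge u_0$. Given $u_i\le m$, let $u_{i+1}$ be the smallest $x$ with $y(x)>u_i$, or $m+1$ if there is none. This gives $u_0<u_1<\dots<u_N=m+1$.

Fix $i<N$ and $1\le j\le i+1$. A class retired in a round $x<u_j$ has a slot in $[1,u_{j-1}]$. For every $t$ with $j\le t\le i$, it survived round $u_t$, so it also has a slot in $[y(u_t),u_t]\subseteq(u_{t-1},u_t]$. Hence it holds at least $i-j+2$ slots on the first $u_i$ machines. Counting these slots gives

$$\sum_{j=1}^{i+1}k(u_j-1)\le\beta ku_i,\qquad\text{and thus}\qquad U_{i+1}:=\sum_{j=1}^{i+1}u_j\le\beta'u_i.$$

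The quotients $r_i=U_i/U_{i-1}>1$, for $2\le i\le N$, satisfy $r_2\le\beta'$ and

$$r_{i+1}\le\beta'(1-1/r_i)\le(\beta'/4)\,r_i.$$

So $N$ is bounded in terms of $\beta$. Since $u_{i+1}\le4u_i$, we have $m+1\le4^Nu_0$. This fails once $m$ is at least some $m_0=m_0(\beta)$.

For the second claim, apply Lemma 1 to all outcomes on $m_0$ machines. It needs $(2kR)^{O(m_0)}$ machines. $\square$

On unrelated machines, no constant factor suffices.

**Proposition 3.** *On $m=2h+1$ unrelated machines, no deterministic algorithm with a correct makespan prediction and fewer than $hk/2$ slots has a finite competitive ratio.*

*Proof.* One machine is reserved for a single job of length $hk$ in a class of its own. There are $hk$ further classes with $h$ jobs each. Such a job takes time 1 on each unreserved machine that does not yet host its class. All other processing times are arbitrarily large. To avoid them, the algorithm needs $h^2k$ slots on $2h$ machines.

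Each of the $hk$ classes has at least $h$ machines on which all its jobs take time 1. We can therefore greedily give each class one such machine, with at most $k$ classes per machine. Hence $OPT=hk$. $\square$

## 3 MAKESPAN PREDICTION

Scale the job sizes so that $T=1$. We use only that $OPT\le1$. For $\beta>4$, set

$$\delta=\frac{\beta-4}{2\beta+32},\qquad\theta=1+\frac6\delta,\qquad\Lambda=\frac{15}\delta.$$

Then $\delta<1/2$ and $(1-2\delta)\beta=4(1+8\delta)$.

Let $L=\lfloor\log m\rfloor+1$. For each *level* $\ell\in\{0,\dots,L-1\}$, define

$$G_\ell=\{i:2^{\ell-1}<i\le2^\ell\},\qquad\sigma_\ell=s_{2^\ell},\qquad C_\ell=2^\ell\sigma_\ell,\qquad K_\ell=2^{\ell+1}k.$$

The machine groups $G_\ell$ are disjoint, and all speeds in $G_\ell$ are at least $\sigma_\ell$. Moreover, $C_\ell\le2|G_\ell|\sigma_\ell$ and $K_\ell\le4k|G_\ell|$.

We lay out the levels on a line, fastest first. Let $e_{-1}=0$, $e_\ell=e_{\ell-1}+C_\ell$ and $J_\ell=(e_{\ell-1},e_\ell]$. Let also $J_{-1}=(-\infty,0]$ and $C_{-1}=\infty$. For a job $j$, let $\lambda_j$ be the largest level with $\sigma_{\lambda_j}\ge p_j$, and let $d_j=e_{\lambda_j}$.

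For the analysis, fix an optimal schedule. A class is *native at $\ell$* if this schedule places one of its jobs on a machine $i<2^{\ell+1}$. Otherwise it is *foreign at $\ell$*. At most $K_\ell$ classes are native at $\ell$, and they are native at all larger levels too.

**Lemma 4.** *Class $c_j$ is native at $\lambda_j$. For $\ell\ge-1$ and $x\ge0$, the jobs with $d_j\le e_\ell+x$ whose class is foreign at $\ell$ have total size at most $x$.*

*Proof.* Call the machines $2^h\le i<2^{h+1}$ block $h$. Their speeds are at most $\sigma_h$ and sum to at most $C_h$. So the optimum places $j$ in a block $h\le\lambda_j$, which proves the first claim. The jobs in the second claim lie in blocks $h$ with $J_h\subseteq(e_\ell,e_\ell+x]$. These blocks have total speed at most $x$. $\square$

A *dyadic interval* has the form $Q=(r-z,r]$, where $z=|Q|$ is an integer power of two and $r$ is an integer multiple of $z$. Its *gate point* is $\gamma(Q)=r-3.5z$. Its *gate level* $\ell(Q)$ is the $\ell$ with $\gamma(Q)\in J_\ell$.

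**Definition 1.** *A dyadic interval $Q=(r-z,r]$ is a container if $[r,r+z)$ contains some $e_h$ and $e_{\ell(Q)}\le r-z$. It is large if $z\ge2C_{\ell(Q)}$, and small otherwise.*

Containers lie in $(0,e_{L-1}]$ and depend only on the speeds. There are $O(L^2)$ of them, because $z\le e_h-e_{\ell(Q)}<4.5z$.

**Lemma 5.** *Let $I$ be a dyadic interval.*

1. *Distinct large containers have distinct gate levels. In particular, there are at most $L$ of them.*
2. *The small containers in $I$ have total length at most $48|I|$.*
3. *For $y\ge1$, any family of at most $y$ distinct dyadic subintervals of $I$ has total length at most $(2+\log y)|I|$.*

*Proof.* (1) The point $\gamma(Q)$ is an odd multiple of $|Q|/2$, so it determines $Q$. Two large containers with gate level $\ell$ would have distinct gate points that are both multiples of a power of two that is at least $C_\ell$. The half-open interval $J_\ell$ cannot contain both.

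(2) The containers of gate level $\ell$ and length $z$ lie in $(e_\ell,e_\ell+3.5z]$, so there are at most three. Hence the small containers in $I$ of gate level $\ell$ have total length at most $6\min\{|I|,2C_\ell\}$. Write $I=(\alpha,\alpha+|I|]$. Every container $Q\subseteq I$ satisfies

$$\alpha-2.5|I|\le\gamma(Q)\le e_{\ell(Q)}\le\alpha+|I|.\tag{1}$$

Thus the gate levels that occur, except the smallest, satisfy $\sum C_\ell\le3.5|I|$. The total length is at most $6|I|+42|I|$.

(3) There are at most $1+\log y$ possible lengths of at least $|I|/y$, and each contributes at most $|I|$. All shorter intervals together contribute at most $|I|$. $\square$

**Makespan Prediction Algorithm** Each job passes through four steps:

1. *Gates* decide which levels its class may use.
2. The job is put into a container that lies within these levels.
3. A precomputed plan sends it from the container to a level $h$.
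4. It is placed on a machine of $G_h$.

**First step** A *gate* at level $\ell$ watches disjoint *streams* of jobs. Stream $t$ has a *width* $x_t$ and consists of the jobs whose $d_j$ lies in a given subset of $(e_\ell,e_\ell+x_t]$. Such a job has *weight* $w_j=p_j/x_t$. We have $w_j\le1$, because $p_j\le C_{\lambda_j}\le d_j-e_\ell$. By Lemma 4, the jobs of classes foreign at $\ell$ have total weight at most 1 in each stream.

The gate keeps a price $\pi_t\ge0$ for each stream and a counter, initially zero, for each class. Suppose a job $j$ of stream $t$ arrives and this gate has not yet admitted $c_j$.

- If the counter of $c_j$ plus $\pi_tw_j$ is at least 1, the gate *admits* $c_j$ permanently.
- Otherwise, it adds $\pi_tw_j$ to the counter, and we say that it *stops* $j$.

Each gate sees every job of its streams, regardless of what other gates do. A *fixed* gate has constant prices. A *rising* gate with $n\ge1$ streams uses

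$$\pi_t=\frac{\delta K_\ell}{n}\,2^{\lfloor V_t/\theta\rfloor},$$

where $V_t$ is the weight it has stopped in stream $t$ so far.

**Lemma 6.** *Let $W$ be the sum of the final prices of a gate at level $\ell$. The gate admits at most $W$ classes that are foreign at $\ell$. For a rising gate, $W\le2\delta K_\ell$, and hence $V_t<\theta(2+\log n)$ for every stream.*

*Proof.* Prices never decrease, so the products $\pi_tw_j$ over all jobs of foreign classes sum to at most $W$. Each admitted foreign class accounts for at least 1 of this sum.

In a rising gate, all counters together sum to at most $K_\ell+W$. Consider a stream whose price was raised. Weights are at most 1, so the gate stopped weight at least $\theta-1=6/\delta$ in this stream at half its final price. The prices that were never raised sum to at most $\delta K_\ell$. Therefore

$$\frac3\delta\,(W-\delta K_\ell)\le K_\ell+W.$$

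This gives $W\le4\delta K_\ell/(3-\delta)\le2\delta K_\ell$. In particular, $2^{\lfloor V_t/\theta\rfloor}\le2n$. $\square$

At each level $\ell\ge0$ we install the following gates.

- A rising gate has one stream of width $x$ for each power of two $x<16C_\ell$ such that $(e_\ell+x/2,e_\ell+x]$ contains some $e_h$. The stream consists of the jobs with $d_j$ in this interval. Let $n_\ell\le L$ be the number of these streams. If $n_\ell=0$, the gate is omitted.
- If a large container $Q$ has gate level $\ell$, there is also a fixed gate. Its single stream consists of the jobs with $d_j\in(e_\ell,e_\ell+5|Q|]$, and has width $5|Q|$ and price $\delta K_\ell$.

Together they admit at most $3\delta K_\ell$ classes foreign at $\ell$. After all gates have processed $j$, let $a_j$ be the minimum of $\lambda_j$ and of all levels at which some gate has admitted $c_j$. The job will go to a level in $[a_j,\lambda_j]$.

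**Second step** For a power of two $z$, let $Q_j(z)$ be the rightmost dyadic interval of length $z$ in $(-\infty,d_j]$. Put $j$ into $Q_j(z)$ for the largest $z$ with $Q_j(z)\subseteq(e_{a_j-1},d_j]$. Let $v_Q$ be the total size put into $Q$.

**Lemma 7.** *If $j$ is put into $Q$, then $Q$ is a container, and its gate level $\ell$ satisfies $\ell<a_j$ and $|Q|\le d_j-e_\ell<4.5|Q|$. Moreover:*

1. *every small container has $v_Q\le15\theta(2+\log L)|Q|$;*
2. *for every dyadic interval $I$, the large containers in $I$ satisfy $\sum v_Q\le\Lambda|I|$.*

*Proof.* Let $Q=(r-z,r]$, so that $r\le d_j<r+z$. The left end of $Q_j(2z)$ is at least $r-3z$. By maximality of $z$, it is smaller than $e_{a_j-1}$. Thus $\gamma(Q)<e_{a_j-1}$, and so $\ell<a_j$. This gives

$$r-3.5z\le e_\ell\le e_{a_j-1}\le r-z,$$

which proves the first statement. Since $\ell<a_j$, the job is stopped by every gate at level $\ell$ that watches it.

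(1) If $\ell=-1$, Lemma 4 gives $v_Q\le4.5z$. Otherwise $8z<16C_\ell$. So each job in $Q$ was stopped by the rising gate at $\ell$, in a stream of width $z$, $2z$, $4z$ or $8z$. These widths sum to $15z$, and Lemma 6 gives the bound.

(2) Write $I=(\alpha,\alpha+|I|]$, and let $\ell_0$ be the smallest gate level of a large container in $I$. All jobs in these containers have $d_j<\alpha+2|I|$. By inequality (1) and Lemma 4, those of classes foreign at $\ell_0$ have total size at most $4.5|I|$.

The fixed gate of a large container $Q$ stops total size less than $5|Q|/(\delta K_{\ell(Q)})$ of any one class. The gate levels are distinct, so the classes native at $\ell_0$ contribute at most

$$K_{\ell_0}\sum_{\ell\ge\ell_0}\frac{5|I|}{\delta K_\ell}\le\frac{10|I|}\delta.$$

The two contributions sum to at most $\Lambda|I|$. $\square$

**Third step** We give each container a *budget* $b_Q\ge v_Q$ in advance. The budgets have *density $\Gamma$* if $\sum_{Q\subseteq I}b_Q\le\Gamma|I|$ for every dyadic interval $I$. The *default budgets* are $15\theta(2+\log L)|Q|$ for small containers and $\Lambda|Q|$ for large ones. They satisfy $b_Q\ge v_Q$ by Lemma 7. By Lemma 5, they have density

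$$\Gamma_0=(720\theta+\Lambda)(2+\log L).$$

A *plan* splits each $b_Q$ among the levels $h$ with $J_h\cap Q\neq\emptyset$, such that level $h$ receives at most $\Gamma C_h$ in total. A plan exists by the max-flow min-cut theorem. Indeed, the maximal members of any set of containers are disjoint. So the set has total budget at most $\Gamma$ times the length of its union, and this length is at most $\sum C_h$ over the levels that the union meets.

By shifting amounts around cycles, we make the support of the plan a forest on containers and levels, without changing any total. Root each tree at a level. A job in $Q$ is sent to a child level of $Q$ that has so far received less than its planned amount from $Q$. If there is none, it is sent to the parent level of $Q$.

**Fourth step** A machine of $G_h$ is *closed* for good once its jobs have total size at least $2(\Gamma+1)\sigma_h/\delta$. Until then it is *open*. A job sent to level $h$ goes to an open machine of $G_h$ that hosts its class. If there is none, it goes to any open machine of $G_h$ with a free slot.

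The next lemma leaves some slack for later use.

**Lemma 8.** *Suppose that the budgets satisfy $b_Q\ge v_Q$ and have density $\Gamma$, and that the gates at each level $\ell$ admit at most $4\delta K_\ell$ classes foreign at $\ell$. Then $\lceil\beta k\rceil$ slots suffice, and the makespan is at most $2(\Gamma+1)/\delta+1$.*

*Proof.* If $j$ is sent to level $h$, then $J_h$ meets $(e_{a_j-1},d_j]$. Hence $a_j\le h\le\lambda_j$, and $p_j\le\sigma_h$.

A container uses its parent only after all its children have received their planned amounts. As $v_Q\le b_Q$, the parent receives at most its planned amount. A child exceeds its amount by at most one job, and each level is the child of at most one container. So level $h$ receives total size at most $(\Gamma+1)C_h\le2(\Gamma+1)|G_h|\sigma_h$. It follows that at most $\delta|G_h|$ of its machines are closed.

Since $a_j\le h$, a class sent to level $h$ is either native at $h$, or foreign and admitted at some level $\ell\le h$. The number of such classes is at most

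$$K_h+\sum_{\ell\le h}4\delta K_\ell\le(1+8\delta)K_h\le(1-2\delta)|G_h|\,\beta k.$$

Each class occupies at most one slot on the open machines of $G_h$. Thus a free slot exists whenever one is needed, even if $2\delta|G_h|$ machines are closed. The closing rule and $p_j\le\sigma_h$ give the bound on the makespan. $\square$

With the default budgets, we obtain:

**Theorem 9.** *For every $\beta>4$, the Makespan Prediction Algorithm runs in polynomial time, uses at most $\lceil\beta k\rceil$ slots per machine, and has competitive ratio $O\big((\frac\beta{\beta-4})^2\log\log m\big)$ on $m$ related machines.*

Far more slots do not improve this ratio.

**Theorem 10.** *Fix $0<\epsilon<1$. Every deterministic algorithm with $\kappa\le2^{(\log m)^{1-\epsilon}}$ slots per machine has competitive ratio $\Omega(\log\log m)$, even with correct makespan and class size predictions.*

*Proof.* Let $m$ be large, $g=\lfloor\frac\epsilon2\log\log m\rfloor$ and $R=\max\{4\kappa,g\}$. For $t=1,\dots,2^g$, tier $t$ has $R^t$ machines of speed $R^{-t}$.

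The adversary maintains an interval $[a,b]$ of $2^i$ tiers, initially all of them. While $i\ge1$, it sends $2^{i-1}R^a$ new classes, each with $R^{b-a}$ jobs of size $R^{-b}$. It then keeps the half of $[a,b]$ that holds the larger total size.

Offline, each tier $t$ of the discarded half takes $R^a$ of these classes and gives each $R^{t-a}$ machines of its own. So $OPT\le1$. We apply Lemma 1 with parameter $R$. This needs $R^{O(2^g)}\le m$ machines.

Suppose the algorithm has makespan below $g/4$. Then it places the new jobs neither on tiers beyond $b$ nor on the added machines. The tiers before $a$ have at most $2\kappa R^{a-1}\le R^a/2$ slots. So at least half of the new classes, of total size at least $2^{i-2}$, lie entirely in $[a,b]$. The average size per tier in the current interval thus grows by at least $1/4$ in each phase. After $g$ phases, a tier of total speed 1 holds size at least $g/4$, a contradiction. $\square$

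## 4 MAKESPAN PREDICTION WITH ADDITIONAL BITS

The factor $\log L$ has two sources. Rising gates have to search for their prices, and most large containers do not use their default budgets. We now predict the important prices and budgets. A parameter $q\ge2$ controls how many are predicted.

**Lemma 11.** *The rising gates have $\sum_\ell n_\ell\le64L$ streams in total.*

*Proof.* A stream of width $x$ at level $\ell$ charges $2C_h/x$ to each level $h$ with $J_h\subseteq(e_\ell,e_\ell+x]$. These levels have total length more than $x/2$, so the stream charges more than 1.

Level $h$ is charged only for widths $x\ge C_h$. For fixed $x$, the charging levels have $e_\ell\in[e_h-x,e_h)$ and $C_\ell>x/16$, so there are at most 16 of them. Hence $h$ is charged at most $\sum_{x\ge C_h}32C_h/x\le64$. $\square$

We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929). Let a simplex have barycentric coordinates indexed by $H$, and let $F_t$, $t\in H$, be closed subsets of it. If every point lies in some $F_t$ for which its $t$-th coordinate is positive, then all $F_t$ have a common point.

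**Lemma 12.** *Fix the instance and a nonempty set $H$ of disjoint streams at level $\ell$. There are prices $\pi^*_t\ge0$, $t\in H$, with sum $\delta K_\ell/2$ and the following property. Every fixed gate that watches these streams at prices at least $\pi^*$ stops weight at most $\theta$ in each of them.*

*Proof.* Let $\pi$ range over the simplex of nonnegative prices on $H$ with sum $\delta K_\ell/2$. For a job $j$ in these streams, let $X_j(\pi)$ be the sum of price times weight over the jobs of class $c_j$ in these streams, up to and including $j$. Let $U_t(\pi)$ be the total weight of the jobs $j$ in stream $t$ that have a native class and satisfy $X_j(\pi)<1$.

Each set $\{X_j<1\}$ is open, so $F_t=\{U_t\le2/\delta\}$ is closed. Each native class contributes less than 1 to $\sum_t\pi_tU_t(\pi)$, so this sum is at most $K_\ell$. Hence every $\pi$ lies in some $F_t$ with $\pi_t>0$. Let $\pi^*$ be a common point of all $F_t$.

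A gate as in the statement stops a job $j$ of these streams only if $X_j(\pi^*)<1$. So in each $t\in H$, it stops native weight at most $2/\delta$ and foreign weight at most 1. $\square$

For a large container $Q$, count the large containers in each of its two halves. Let $\nu_Q$ be the smaller count.

**Lemma 13.** *Let $y\ge1$. At most $L/y$ large containers have $\nu_Q\ge y$. Those with $\nu_Q<y$ in a dyadic interval $I$ have total length at most $(4+\log y)|I|$.*

*Proof.* Take a dyadic interval that contains all containers. Its dyadic subintervals that contain at least $y$ large containers form a binary tree. The leaves are disjoint, so there are at most $L/y$ of them. Every $Q$ with $\nu_Q\ge y$ is a node with two children. This proves the first claim.

For each large $Q\subseteq I$ with $\nu_Q<y$, choose a half that contains fewer than $y$ large containers. The maximal chosen halves are disjoint, so the containers that chose them have total length at most $2|I|$. Every other such $Q$ lies inside a maximal chosen half. Applying Lemma 5(3) to each of these halves bounds the rest by $(2+\log y)|I|$. $\square$

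**Bit Prediction Algorithm** We make two changes to the previous algorithm.

1. Let $N_\ell=\lfloor4n_\ell/q\rfloor$. If $N_\ell\ge1$, level $\ell$ gets another fixed gate, with the same streams as its rising gate. The prediction distributes at most $N_\ell$ tokens among these streams. Each token adds $\delta K_\ell/N_\ell$ to the price of its stream, which starts at zero.
2. A small container gets budget $15\theta(1+\log q)|Q|$. A large container with $\nu_Q<q$ gets $\Lambda|Q|$. For each other large container, the prediction gives a number $f_Q\in\{0,\dots,\nu_Q\}$, and the budget is $f_Q\Lambda|Q|/\nu_Q$.

For any prediction, the new gate at $\ell$ admits at most $\delta K_\ell$ foreign classes. So the condition on gates in Lemma 8 holds. The proof of Lemma 7 is unaffected by the new gates.

**Theorem 14.** *For every $\beta>4$ and $B\ge0$, there is a deterministic polynomial-time algorithm with $\lceil\beta k\rceil$ slots, a makespan prediction and $B$ additional bits whose competitive ratio on $m$ related machines is*

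$$O\Big(\big(\tfrac\beta{\beta-4}\big)^2\log\big(2+\tfrac{\log m}{B+1}\big)\Big).$$

*Proof.* For $B=0$ this is Theorem 9. Otherwise, we define the correct prediction, bound the density, and count bits.

*Correct prediction.* The behaviour of the rising gates does not depend on the bits. Let $H$ be the set of streams at level $\ell$ whose final price in the rising gate is at least $q\delta K_\ell/n_\ell$. Lemma 6 gives $|H|\le2n_\ell/q$, so $2|H|\le N_\ell$. If $H$ is nonempty, round the prices of Lemma 12 up to whole tokens. This takes at most $N_\ell/2+|H|\le N_\ell$ tokens.

In a stream of $H$, the new gate stops weight at most $\theta$. In any other stream, the rising gate stops weight less than $\theta(1+\log q)$. A job in a small container is stopped by every gate at its gate level that watches it. As in Lemma 7(1), all small containers therefore respect their budgets.

For the large containers with $\nu_Q\ge q$, let $f_Q=\lceil v_Q\nu_Q/(\Lambda|Q|)\rceil$. This is well defined, since the first two steps do not depend on the budgets. Lemma 7(2) gives $f_Q\le\nu_Q$, and we have $v_Q\le b_Q\le v_Q+\Lambda|Q|/\nu_Q$.

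*Density.* Fix a dyadic interval $I$. The small containers contribute at most $720\theta(1+\log q)|I|$. The large ones with $\nu_Q<q$ contribute at most $\Lambda(4+\log q)|I|$. Group the others by $2^i\le\nu_Q<2^{i+1}$. By Lemmas 7 and 13, they contribute at most

$$\Lambda|I|+\Lambda\sum_{i\ge0}2^{-i}(5+i)|I|=13\Lambda|I|.$$

So the budgets have density $\Gamma_q=720\theta(1+\log q)+\Lambda(17+\log q)$. Lemma 8 gives ratio $O(\delta^{-2}\log q)$.

*Length.* If $N_\ell\ge1$, then $N_\ell\ge2n_\ell/q$, and the number of token distributions at level $\ell$ is

$$\binom{n_\ell+N_\ell}{N_\ell}\le\big(e(1+q/2)\big)^{4n_\ell/q}.$$

By Lemma 13, the logarithm of the number of choices for all $f_Q$ is at most $\sum_{i\ge0}\frac{L}{2^iq}\log(2^{i+1}q+1)$. Together with Lemma 11, the number of possible predictions is $2^{O(L\log q/q)}\le2^{cL/\sqrt q}$ for an absolute constant $c$. The choice $q=\max\{2,(cL/B)^2\}$ proves the theorem. $\square$

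No other use of the bits is asymptotically better.

**Theorem 15.** *Let $\beta\ge1$ be an integer and $k\le m$. Consider a possibly randomized algorithm with $\beta k$ slots, correct makespan and class size predictions, and $B$ additional bits. Its competitive ratio is*

$$\Omega\Big(\log\big(2+\tfrac{\log(m/k)}{B+1}\big)\Big/\log(2\beta)\Big).$$

*Proof.* Let $M=8\beta$. Let $g$ be the largest integer with $(B+1)M^{3g}\le\log(m/k)$. We may assume that such a $g\ge2$ exists, since otherwise the trivial bound 1 suffices. Put $n=8(B+2)M^g$.

*Instances.* For $t=1,\dots,n$, tier $t$ has $kM^g(2g)^t$ machines of speed $g^{-t}$. Its total speed is $A_t=kM^g2^t$. There are also $2ng$ *fast* machines, each of speed $g\sum_tA_t$.

The input has rounds $t=1,\dots,n$. Round $t$ consists of stages $1,\dots,\tau_t$, where the $\tau_t\in[g]$ are independent and $\Pr[\tau_t\ge i]=M^{1-i}$. Stage $i$ of round $t$ brings $kM^i$ new classes, each with $M^{g-i}(2g)^t$ jobs of size $g^{-t}$. So every stage of round $t$ has one job per machine of tier $t$, and total size $A_t$.

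Offline, we put the last stage of round $t$ on tier $t$. The expected number of remaining classes is $n\sum_{i<g}kM^iM^{-i}<ngk$. Call the input *good* if there are at most $2ngk$ of them, which has probability at least $1/2$. In that case they fit on the fast machines, and $OPT\le1$.

Apply Lemma 1 to the good inputs, with $R=g$ and $p=g^{-n}$. As $M^g\le n$, the number of machines needed is at most

$$k\big(2ng+2n(2g)^n+n^2g+1+4g^2n(2g)^n\big)\le k(2g)^{3n}\le m.$$

The last step uses $3n\log(2g)\le48(B+1)gM^g\le(B+1)M^{3g}$. All good inputs now have optimum 1 and the same class sizes.

*One deterministic strategy.* Fix these common predictions, the additional bits and the random choices of the algorithm. Run it on the unconditioned random input. It *fails* as soon as a load reaches $g/8$ or it has no legal move. Let $U=kgM^g$. If it has failed by the end of round $t$, set $Y_t=U$. Otherwise, let $Y_t\le U$ be the number of classes of round $t$ that use a fast machine. We claim that, conditioned on the earlier rounds,

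$$\mathbb E[Y_t]\ge\tfrac34kgM.\tag{2}$$

If the outcome $\tau_t=g$ leads to failure by the end of the round, then $\mathbb E[Y_t]\ge M^{1-g}U=kgM$.

Otherwise no outcome does. Let $y_i$ be the fraction of the classes of stage $i$ that use a fast machine when this stage is reached. It does not depend on later stages. The other classes lie entirely on tiers $1,\dots,t$, since their jobs take time at least $g$ on all slower machines. These tiers have total speed below $2A_t$. The outcome $\tau_t=g$ thus gives $\sum_{i\le g}(1-y_i)A_t<2A_tg/8$. Hence

$$\mathbb E[Y_t]=\sum_{i\le g}M^{1-i}\,y_i\,kM^i>\tfrac34kgM,$$

which proves (2).

Let $\rho=M^{1-g}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, inequality (2) bounds the conditional expectation of $e^{-Y_t/U}$ by $e^{-3\rho/8}$. If the strategy never fails, the slot limit on the fast machines gives $\sum_tY_t\le2ng\beta k=Un\rho/4$. By Markov's inequality, this has probability at most

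$$e^{n\rho/4}\,e^{-3n\rho/8}=e^{-n\rho/8}\le e^{-(B+2)}.$$

*All strings.* Condition on a good input. The probability that at least one of the $2^B$ strings avoids failure is at most $2^{B+1}e^{-(B+2)}\le1/2$. This holds for all random choices of the algorithm. So on some good input, the expected makespan is at least $g/16$, even with the best string. $\square$

From Theorems 14 and 15 we conclude:

**Corollary 16.** *Fix $\beta>4$ and let $k\le\sqrt m$. With $\lceil\beta k\rceil$ slots, a makespan prediction and $B$ additional bits, the optimal competitive ratio is $\Theta\big(\log(2+\frac{\log m}{B+1})\big)$, for deterministic and randomized algorithms alike.*

## 5 ERRONEOUS PREDICTIONS

We now allow both $T$ and the bits to be wrong.

**Theorem 17.** *Fix $\beta>4$ and let $\mu\ge2$. The algorithm of Theorem 14 can be modified to have the following properties.*

1. *If $T\ge OPT$, it uses at most $\lceil\beta k\rceil$ slots. Its makespan is $O\big(\log(2+\frac{\log m}{B+1})\big)\,T$ if the bits are correct for $T$, and $O(\log\log m)\,T$ for arbitrary bits.*
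2. *If $\eta=OPT/T>1$, it uses at most $(1+\lceil\log_\mu\eta\rceil)\lceil\beta k\rceil$ slots, and its makespan is $O(\mu\log\log m)\,OPT$.*

*Proof.* (1) Suppose that the predicted budgets admit no plan for $\Gamma_q$, or that a job would exceed its container's budget. From then on, use the default budgets and their plan for the remaining jobs. These budgets suffice for any bits, by Lemma 7. Raise the closing threshold of level $h$ to $2(\Gamma_q+\Gamma_0+2)\sigma_h/\delta$, and keep closed machines closed.

At most $\delta|G_h|$ machines close under each of the two thresholds. So the proof of Lemma 8 still provides a free slot. Finally, $\Gamma_q+\Gamma_0=O(\log\log m)$.

(2) Whenever a step cannot be carried out even with default budgets, multiply $T$ by $\mu$. Restart on the remaining jobs with $\lceil\beta k\rceil$ fresh slots per machine. By the closing rule, every run adds load $O(\log\log m)$ times its own value of $T$. A run with $T\ge OPT$ is never aborted, since removing jobs does not increase the optimum. The values of $T$ grow geometrically and stay below $\mu\,OPT$. $\square$

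Thus, for a known error bound $\eta$ and an integer $b\ge1$, we get ratio $O(\eta^{1/b}\log\log m)$ for underestimates with $O(bk)$ slots. This form of dependence is necessary.

**Theorem 18.** *Let $b\ge1$ be an integer, and consider a deterministic algorithm with $bk$ slots on $m\ge(b+1)k+2$ machines. If it knows only that $T\le OPT\le\eta T$, its ratio is at least $\eta^{1/b}$. If it has only class size predictions, its ratio is $\Omega\big((m/(bk))^{1/(2b+2)}\big)$.*

*Proof.* Let $R=\eta^{1/b}$ and $T=1$. One machine has speed $kR^{b+1}$, and all others have speed 1. First, $k+1$ classes arrive with one unit job each. In round $i=1,\dots,b+1$, there arrive $k$ new classes with one job of size $R^i$ each.

After round $i$, we have $OPT=R^{i-1}\in[1,\eta]$. Indeed, the last $k$ classes fit on the fast machine and every other class can have a machine of its own. On the other hand, some job of size at least $R^{i-1}$ must use a slow machine.

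The algorithm cannot place all $(b+1)k$ classes of these rounds on the fast machine. The adversary stops after the first round in which one goes elsewhere, which gives ratio at least $R$.

For the second claim, let $R\ge1$ be arbitrary and apply Lemma 1 with parameter $R^{b+1}$ to these instances on $(b+1)k+2$ machines. This needs $O(bkR^{2b+2})$ machines. $\square$

## 6 CONCLUSION AND FUTURE WORK

On related machines, a prediction of the makespan achieves what a prediction of all class sizes cannot. With slightly more than $4k$ slots it gives ratio $\Theta(\log\log m)$, and $\Theta(\log m)$ further bits bring the ratio down to a constant. Neither quantity grows with the number of jobs or classes.

Several questions remain. We do not settle the case of exactly $4k$ slots, or the optimal ratio when $k$ is close to $m$ or larger. The threshold 4 is proved for deterministic algorithms without additional bits, and it may be lower otherwise. Finally, the correct prices in Section 4 come from an existence argument. It would be useful to learn them efficiently from past instances.

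## REFERENCES

J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 1997.

Y. Azar, U. Bhaskar, L. Fleischer, and D. Panigrahi. Online mixed packing and covering. *SODA*, 2013.

Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 1995.

M. Chrobak, C. Kenyon, J. Noga, and N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.

L. Epstein, A. Lassota, A. Levin, M. Maack, and L. Rohwedder. Cardinality constrained scheduling in online models. *STACS*, 2022. arXiv:2201.05113.

D. Guyot and A. Lassota. Minimalistic predictions for online class constraint scheduling. *ICLR*, 2025.

S. Im, N. Kell, D. Panigrahi, and M. Shadloo. Online load balancing on related machines. *STOC*, 2018. arXiv:1709.10455.

K. Jansen, A. Lassota, and M. Maack. Approximation algorithms for scheduling with class constraints. *SPAA*, 2020.

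B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.*, 1929.

S. Lattanzi, T. Lavastida, B. Moseley, and S. Vassilvitskii. Online scheduling via learned weights. *SODA*, 2020.

J. K. Lenstra, D. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 1990.

M. Renault, A. Rosén, and R. van Stee. Online algorithms with advice for bin packing and scheduling problems. *Theor. Comput. Sci.*, 2015.
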